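\documentclass{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Optimal Regret--Movement Tradeoff for CONES\\ under Time-Varying Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Convex Optimization with Nested Evolving Feasible Sets (CONES), an online algorithm must stay inside a shrinking convex subset of $\bbR^d$ while keeping its regret and its movement small. For time-varying convex losses, Vaze \cite{Vaze} obtained regret $R$ with movement $O_d(1+T/R)$ over $T$ rounds. We determine the optimal movement up to universal constants, for every $d$, $T$ and $R>0$. With unit diameter and Lipschitz constant, it is
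\[
\Theta\Big(\min\Big\{T,\ \sqrt{TL},\ \sqrt{T\log(1+T/R^2)}+L\sqrt d\Big\}\Big),\qquad L=\log(2+T/R).
\]
In particular, constant regret costs $\Theta(\sqrt{T\log T})$ movement in every dimension, where the previous upper bound was linear in $T$. For $\mu$-strongly convex losses, we obtain nonpositive regret with movement $O((1/\mu+\sqrt d)\log T)$. This is optimal for horizons ranging from polynomial in $d$ and $1/\mu$ to doubly exponential in $d$. As $T\to\infty$ with $d$ fixed, the dimension leaves the leading term, and the optimal movement is $\Theta(\mu^{-1}\log T)$ with universal constants.
\end{abstract}

\section{Introduction}
We study CONES with time-varying losses, as formulated in \cite{Vaze}. A compact convex set $S_0=\cX\subset\bbR^d$ of diameter at most $D$ and a point $x_0\in\cX$ are given. In round $t$, an algorithm $\cA$ sees a convex $G$-Lipschitz loss $f_t:\cX\to\bbR$ and a nonempty closed convex set $S_t\subseteq S_{t-1}$. It then picks $x_t\in S_t$. With $\|\cdot\|$ the Euclidean norm, put
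\[
\Reg_t(u)=\sum_{i=1}^t\big(f_i(x_i)-f_i(u)\big),\qquad M_\cA(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|.
\]
The \textbf{regret} $\mathrm{Regret}_\cA(T)$ is the supremum of $\Reg_T(u)$ over all inputs and all $u\in S_T$. We ask how small the \textbf{movement cost} $M_\cA(T)$ can be kept, subject to $\mathrm{Regret}_\cA(T)\le R$.

We write $\rho=R/(GD)$. The constants $c,C>0$, and those hidden in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$, are universal unless a dependence is indicated.

\subsection{Prior Work}
CONES was introduced for a fixed loss by Krishna et al.\ \cite{CONES}. For a fixed strongly convex loss, Sarkar and Chakrabartty \cite{SC} showed that the optimal movement grows as $\sqrt{\log T}$. The work closest to ours is the following.
\begin{enumerate}
\item Vaze \cite{Vaze} analyzed the projected proximal algorithm \textrm{Prox}. For \textbf{strongly convex} losses, it has regret at most $\mu D^2/2$ and movement $O(C_d(D+(G/\mu)\log T))$. Movement $\Omega(\log T)$ is necessary under sublinear anytime regret. For \textbf{convex} losses, it has regret $R$ and movement $O(C_dD(1+T/\rho))$. At regret $T^\beta$, this upper bound of order $T^{1-\beta}$ is accompanied by a lower bound of order $T^{(1-\beta)/2}$, which covers only weakly adaptive algorithms. The factor $C_d$ comes from length bounds for self-contracted curves, which are superpolynomial in $d$.
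\item The algorithms of \cite{SC} for constrained online convex optimization maintain an auxiliary feasible sequence, which can be read as an algorithm for our problem. Its movement is $O((\chi D+\chi^2G/\mu)\log T)$ in the strongly convex case and $O(D(\chi+\chi^2T/\rho))$ in the convex case. Here $\chi$ is the competitive ratio of nested convex body chasing. Chen, Liang and Wang \cite{CLW} recently proved $\chi=\Theta(\sqrt d)$, improving on \cite{BKLLS}. Even with their result, the leading terms above carry a factor $d$.
\item When the feasible set is fixed and $f_t$ is revealed only \emph{after} $x_t$ is chosen, Wang et al.\ \cite{Wang} showed that a movement budget $1\lesssim M\lesssim\sqrt T$ gives optimal regret of order $T/M$. In that model, no budget brings the regret below order $\sqrt T$.
\end{enumerate}

\subsection{Contributions}
\begin{enumerate}
\item For \textbf{strongly convex} losses, we give an algorithm, \textsc{Bank}, with nonpositive regret at all times and movement $O((G/\mu+D\sqrt d)\log T)$. For fixed $d,G,D,\mu$, its movement is also at most $C(G/\mu)\log T+o(\log T)$ (Theorem~\ref{thm:ubsc}). Theorem~\ref{thm:lbsc} gives the corresponding lower bounds.
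\item For \textbf{convex} losses, we determine the optimal movement in all parameters (Theorems~\ref{thm:ubc} and~\ref{thm:lbc}). This is our main result. For fixed $d,G,D$ and regret $T^\beta$ with $\beta$ fixed, the optimal movement has order
\[
\sqrt{T\log T}\quad\text{if }0\le\beta<\tfrac12,\qquad\qquad T^{1-\beta}\quad\text{if }\tfrac12\le\beta\le1.
\]
Thus the tradeoff of \cite{Vaze,SC} is improved by a polynomial factor for every $\beta<1/2$. The lower bound covers all algorithms, including randomized ones, and assumes only a terminal regret guarantee.
\end{enumerate}

\section{Strongly convex $f_t$'s}
In this section every $f_t$ is $\mu$-strongly convex. This forces $\operatorname{diam}\cX\le2G/\mu$, so we may assume that $\kappa:=G/(\mu D)\ge1/2$.

\subsection{Upper Bound}
\begin{theorem}\label{thm:ubsc}
For $\mu$-strongly convex, $G$-Lipschitz losses, the deterministic algorithm \textsc{Bank} satisfies $\Reg_t(u)\le0$ for all $t$ and all $u\in S_t$. Without knowing $T$, it satisfies both
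\begin{align}
M_\cA(T)&\le C\Big(\frac G\mu+D\sqrt d\Big)\log(2T),\label{eq:sc1}\\
M_\cA(T)&\le C\,\frac G\mu\log(2T)+C_{d,\kappa}\,D\,\big(\log(2T)\big)^{d/(d+1)}.\label{eq:sc2}
\end{align}
\end{theorem}

The algorithm works in epochs, each with a regret budget $B$. An epoch is arranged so that a large movement certifies a negative regret of several times $B$. This surplus pays for a doubled budget in the next epoch. Since the regret is never below $-GDT$, the budget can double only logarithmically often. Spending a regret surplus to avoid movement is an idea of the \textsc{Frugal} algorithm \cite{CONES}, also used in \cite{SC}. Here the movement itself produces the surplus.

Movement caused by the shrinking sets is handled by the next lemma. Its multiscale construction is due to Chen, Liang and Wang \cite{CLW}. We need a bound by the potential drop at an arbitrary $\theta$, which a competitive ratio alone does not supply. We therefore give a full proof, using a different restart rule.

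\begin{lemma}\label{lem:chase}
Let $\Gamma=2^{24}$. For every $\sigma>0$ there are differentiable convex functions $\Phi_K:\bbR^d\to\bbR$, indexed by the nonempty compact convex sets $K\subset\bbR^d$, with these properties.
\begin{enumerate}
\item[(a)] $\nabla\Phi_K$ is $1$-Lipschitz and takes values in $K$.
\item[(b)] $0\le\Phi_K(\theta)-\frac12\big(\|\theta\|^2-\dist(\theta,K)^2\big)\le d\sigma^2$.
\item[(c)] If $K'\subseteq K$, then $\Phi_K-\Phi_{K'}\ge\frac12\|\nabla\Phi_K-\nabla\Phi_{K'}\|^2$ everywhere.
\item[(d)] For every $\theta$ and $K_0$, there is a deterministic online rule $\textsc{Chase}(K_0,\theta)$ that starts at $y_0=\nabla\Phi_{K_0}(\theta)$ and answers requests $K_0\supseteq K_1\supseteq\cdots$ with points $y_i\in K_i$ such that, for every $k$,
\[
\sum_{i=1}^k\|y_i-y_{i-1}\|\le\frac\Gamma\sigma\big(\Phi_{K_0}(\theta)-\Phi_{K_k}(\theta)\big).
\]
\end{enumerate}
\end{lemma}

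\paragraph{The algorithm.}
Divide lengths by $D$ and losses by $GD$. Then $G=D=1$, $R=\rho$ and $\mu\le2$. We allow $\mu=0$, for use in Section~\ref{sec:cvx}. The state consists of a budget $B>0$, a weight $\Lambda\ge B$ and an anchor $w\in\cX$. An epoch that begins after round $s$ sets
\[
n=\begin{cases}\lceil\Lambda/\mu\rceil,&\mu>0,\\ T,&\mu=0,\end{cases}\qquad
r=\sqrt{B/\Lambda},\qquad
\sigma=2^{\lfloor\log_2\min\{r/\sqrt d,\ B/n\}\rfloor},\qquad
b=\Big\lfloor\frac{\Lambda\sigma}{4\Gamma}\Big\rfloor.
\]
It runs in one of two modes. Each mode maintains a \emph{credit} $\delta\ge0$ and a point $v\in\cX$.
\begin{itemize}
\item \textbf{Proximal mode} ($b=0$). Put $z_s=w$, and play the \textrm{Prox} update of \cite{Vaze},
\[
x_t=z_t=\arg\min_{x\in S_t}\Big\{f_t(x)+\frac\Lambda2\|x-z_{t-1}\|^2\Big\}.
\]
The credit is the sum of $\|z_t-z_{t-1}\|^2$ over the epoch so far, and $v$ is the latest action.
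\item \textbf{Batch mode} ($b\ge1$). Use Lemma~\ref{lem:chase} at scale $\sigma$. Split the epoch into batches $I_1,I_2,\dots$ of $b$ rounds, as is standard under switching constraints \cite{CYLK}. The current batch may be incomplete. Put $K_0=S_s$ and $\theta_1=w$, and let $K_j$ be the latest feasible set of batch $j$. During batch $j$, play the answers of $\textsc{Chase}(K_{j-1},\theta_j)$ to the sets $S_t$. Choose $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le1$, and put
\[
\theta_{j+1}=\theta_j-\frac1\Lambda\sum_{t\in I_j}g_t,\qquad \delta_j=\Phi_{K_{j-1}}(\theta_j)-\Phi_{K_j}(\theta_j).
\]
The credit is $\delta=\sum_j\delta_j$. For the current batch $j$, the point $v$ is the projection of $\theta_{j+1}$ onto $K_j$.
\end{itemize}
After $k$ rounds of the epoch, let $w^+=(\Lambda v+\mu\sum_{t=s+1}^{s+k}x_t)/(\Lambda+\mu k)$.
\begin{itemize}
\item If $\Lambda\delta\ge13B$, the epoch \emph{succeeds}. The next state is $(2B,\ \Lambda+\mu k+B,\ w^+)$.
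\item Otherwise, if $k=n$, the epoch \emph{times out}. The next state is $(B/2,\ \Lambda+\mu k,\ w^+)$.
\end{itemize}
In all other cases the epoch continues. Both updates preserve $\Lambda\ge B$, so $r\le1$ throughout.

If $\mu=0$, the initial state is $(R/5,R/5,x_0)$. If $\mu>0$, the algorithm begins with a \emph{warm-up}, in which $x_t$ minimizes $f_t(x)+\frac{\mu(t-1)}2\|x-x_{t-1}\|^2$ over $S_t$. The warm-up ends at the first round $s$ with $\sum_{t\le s}(t-1)\|x_t-x_{t-1}\|^2\ge8$, and the initial state is then $(\mu,\mu s,x_s)$.

\subsection{Lower Bound}
In our lower bounds, the regret and movement of a randomized algorithm are expectations on a fixed input.

\begin{theorem}\label{thm:lbsc}
Let $R\ge0$, and suppose that $L':=\log\frac{T}{(1+\rho)(d+\kappa^2)}\ge C$. There is a domain $\cX\subset\bbR^d$ of diameter at most $D$ on which the following holds. Every algorithm with $\mathrm{Regret}_\cA(T)\le R$ for $\mu$-strongly convex, $G$-Lipschitz losses has such an input with
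\[
M_\cA(T)\ge c\Big(\frac G\mu L'+D\sqrt d\,\min\{L',e^{d/64}\}\Big).
\]
\end{theorem}

\emph{Discussion:} Suppose, for example, that $\rho\le\sqrt T$ and $T\ge C(d+\kappa^2)^4$. Then $L'=\Theta(\log T)$, so \eqref{eq:sc1} is optimal as long as $\log T\le e^{d/64}$. By \eqref{eq:sc2}, some upper limit on the horizon is necessary in this statement. Once $T$ is large enough in terms of $d$ and $\kappa$, the optimal movement is $\Theta((G/\mu)\log T)$.

\section{Convex $f_t$'s}\label{sec:cvx}
We now drop strong convexity. For $\rho>0$, define
\[
L=\log\Big(2+\frac T\rho\Big),\qquad \ell=\log\Big(1+\frac T{\rho^2}\Big),\qquad
\boxed{\ \mathcal M(d,T,\rho)=\min\big\{T,\ \sqrt{TL},\ \sqrt{T\ell}+L\sqrt d\big\}.\ }
\]

\subsection{Upper Bound}
\begin{theorem}\label{thm:ubc}
For all $d,T\ge1$ and $R>0$, there is a deterministic algorithm for convex $G$-Lipschitz losses such that $\Reg_t(u)\le R$ for all $t\le T$ and $u\in S_t$, and
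\[
M_\cA(T)\le C\,D\,\mathcal M(d,T,\rho).
\]
\end{theorem}

The bound $\sqrt{T\ell}+L\sqrt d$ is attained by \textsc{Bank}. The bound $\sqrt{TL}$ needs only the proximal mode. In particular, regret $GD$ and movement $O(D\sqrt{T\log(2T)})$ are achieved in every dimension with one proximal step per round.

\subsection{Lower Bounds}
\subsubsection{Arbitrary Algorithms}
\begin{theorem}\label{thm:lbc}
For all $d,T\ge1$ and $R>0$, there is a domain $\cX\subset\bbR^d$ of diameter at most $D$ on which every algorithm with $\mathrm{Regret}_\cA(T)\le R$ has an input with linear $G$-Lipschitz losses and
\[
M_\cA(T)\ge c\,D\,\mathcal M(d,T,\rho).
\]
\end{theorem}

\emph{Discussion:} The term $\sqrt{T\ell}$ is caused by the changing losses, and it appears already on a fixed interval. For $\rho\ge\sqrt T$ it has order $T/\rho$, the rate found in \cite{Wang} without lookahead. For smaller $\rho$, seeing $f_t$ before acting matters, and this term grows only as $\sqrt{T\log(1+T/\rho^2)}$. The term $L\sqrt d$ is caused by the shrinking sets. The two costs add, whereas the earlier upper bounds multiply the cost of the losses by a function of $d$.

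\subsubsection{Weakly Adaptive Algorithms}
Following \cite{Vaze}, an algorithm is \emph{$R$-weakly adaptive} if its regret on every interval $[s,e]$, against a minimizer of $\sum_{t\le e}f_t$ over $S_e$, is at most $R$. Constant-step \textrm{Prox} is of this kind. The next observation shows that no sharper analysis of such an algorithm could give Theorem~\ref{thm:ubc}. Unlike the smaller lower bound of \cite{Vaze}, it uses changing losses.

\begin{proposition}
On $\cX=[-1,1]$ with $G=1$, every $R$-weakly adaptive algorithm has an input with $M_\cA(T)\ge\frac{T}{2(R+1)}-3$.
\end{proposition}
\begin{proof}
Let $b=\lfloor R\rfloor+1$, $S_t=\cX$ and $f_t(x)=-g_tx$. Take $g_t=1$ for $b$ rounds, followed by runs of $2b$ rounds with signs $-1,+1,-1,\dots$. At the end of a run with sign $g$, the benchmark is the point $g$. If $gx_t\le1/2$ throughout the run, the regret on it is at least $b>R$. So each complete run contains an action with $gx_t>1/2$, and such actions in consecutive runs are more than $1$ apart.
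\end{proof}

\section{Conclusion}
For time-varying convex losses, the optimal movement in CONES is $\Theta(D\,\mathcal M(d,T,\rho))$ for all values of the parameters. For strongly convex losses, the optimal coefficient of $\log T$ has order $G/\mu+D\sqrt d$ over a doubly exponential range of horizons, and order $G/\mu$ in the limit. We have not determined the transition between these two regimes. The batch mode evaluates nested expectations exactly and has large constants, and we make no claim about its computational efficiency.

\section{Proof of Theorem \ref{thm:ubsc}}
We work with $G=D=1$. Lemmas~\ref{lem:epoch}--\ref{lem:move} hold for all $\mu\ge0$. Lemma~\ref{lem:chase} is proved at the end of the section.

\begin{lemma}[Regret of an epoch]\label{lem:epoch}
After $k\le n$ rounds of an epoch that begins after round $s$, every $u\in S_{s+k}$ satisfies
\[
\Reg_{s+k}(u)-\Reg_s(u)\le2B-\frac{\Lambda\delta}2+\frac\Lambda2\|u-w\|^2-\frac{\Lambda+\mu k}2\|u-w^+\|^2.
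\]
\end{lemma}
\begin{proof}
By Jensen's inequality and the definition of $w^+$, it is enough to bound the left side by
\begin{equation}\label{eq:goal}
2B-\frac{\Lambda\delta}2+\frac\Lambda2\big(\|u-w\|^2-\|u-v\|^2\big)-\frac\mu2\sum_{t=s+1}^{s+k}\|u-x_t\|^2.
\end{equation}
In proximal mode, $z_t$ minimizes a $(\Lambda+\mu)$-strongly convex function over $S_t$, and $u\in S_t$. Hence
\begin{equation}\label{eq:prox}
f_t(z_t)-f_t(u)\le\frac\Lambda2\|u-z_{t-1}\|^2-\frac{\Lambda+\mu}2\|u-z_t\|^2-\frac\Lambda2\|z_t-z_{t-1}\|^2.
\end{equation}
Summing gives \eqref{eq:goal}, whatever the value of $b$.

In batch mode, put $c_j=\nabla\Phi_{K_j}(\theta_j)$. By Lemma~\ref{lem:chase}(d) and (c), every $t\in I_j$ satisfies
\begin{equation}\label{eq:near}
\|x_t-c_j\|\le\frac{\Gamma\delta_j}\sigma+\sqrt{2\delta_j}\le\frac{2\Gamma\delta_j}\sigma+\frac\sigma2.
\end{equation}
Since $\nabla\Phi_{K_j}$ is $1$-Lipschitz,
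\[
\sum_{t\in I_j}\ip{g_t}{c_j}\le\Lambda\big(\Phi_{K_j}(\theta_j)-\Phi_{K_j}(\theta_{j+1})\big)+\frac{|I_j|^2}{2\Lambda}.
\]
Combine these bounds with $|I_j|\le\Lambda\sigma/(4\Gamma)$ and $\Phi_{K_j}(\theta_j)=\Phi_{K_{j-1}}(\theta_j)-\delta_j$. This gives
\[
\sum_{t\in I_j}\ip{g_t}{x_t}\le\Lambda\big(\Phi_{K_{j-1}}(\theta_j)-\Phi_{K_j}(\theta_{j+1})\big)-\frac{\Lambda\delta_j}2+|I_j|\sigma.
\]
The potentials telescope to $\Phi_{S_s}(w)-\Phi_{S_{s+k}}(\theta)$, where $\theta=w-\Lambda^{-1}\sum_tg_t$. Since $v$ is the projection of $\theta$ onto $S_{s+k}$, we have $\|\theta-v\|^2\le\|\theta-u\|^2-\|u-v\|^2$. Lemma~\ref{lem:chase}(b) therefore yields
\[
\Phi_{S_s}(w)\le\tfrac12\|w\|^2+d\sigma^2,\qquad
\Phi_{S_{s+k}}(\theta)\ge\ip\theta u-\tfrac12\|u\|^2+\tfrac12\|u-v\|^2.
\]
Subtracting $\sum_t\ip{g_t}u=\Lambda\ip{w-\theta}u$, we obtain
\[
\sum_t\ip{g_t}{x_t-u}\le\frac\Lambda2\big(\|u-w\|^2-\|u-v\|^2\big)-\frac{\Lambda\delta}2+\Lambda d\sigma^2+n\sigma.
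\]
Each of the last two terms is at most $B$, by the choice of $\sigma$. Now \eqref{eq:goal} follows from $f_t(x_t)-f_t(u)\le\ip{g_t}{x_t-u}-\frac\mu2\|u-x_t\|^2$.
\end{proof}

\begin{lemma}[The budget is affordable]\label{lem:inv}
Let $R\ge0$, and suppose that the first epoch starts with
\begin{equation}\label{eq:inv}
\Reg_s(u)\le R-4B-\frac\Lambda2\|u-w\|^2\qquad\text{for all }u\in S_s.
\end{equation}
Then every later state satisfies \eqref{eq:inv}. Moreover, $\Reg_t(u)\le R$ for all $t\ge s$ and $u\in S_t$, and every state reached by round $T$ has $B\le(R+T)/4$.
\end{lemma}
\begin{proof}
Adding Lemma~\ref{lem:epoch} to \eqref{eq:inv} gives
\[
\Reg_{s+k}(u)\le R-2B-\frac{\Lambda\delta}2-\frac{\Lambda+\mu k}2\|u-w^+\|^2\le R.
\]
After a timeout, this implies \eqref{eq:inv} for the new state, because $2B=4(B/2)$. After a success, it does so because $2B+\Lambda\delta/2\ge8B+\frac B2\|u-w^+\|^2$. The bound on $B$ follows from \eqref{eq:inv} and $\Reg_s(u)\ge-T$.
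\end{proof}

\begin{lemma}[Movement of an epoch]\label{lem:move}
The movement during an epoch of length $k$, complete or not, is
\begin{enumerate}
\item[(i)] $O(1+r\sqrt k)$ in proximal mode;
\item[(ii)] $O\big(1+\min\{\delta,r^2\}/\sigma+n/\Lambda\big)$ in batch mode, where $\delta$ is the final credit;
\item[(iii)] $O(1+r\sqrt d+n/\Lambda)$ in the mode selected by the algorithm.
\end{enumerate}
\end{lemma}
\begin{proof}
The first and last moves cost at most $1$ each. Delete the last round. The remaining credit $\delta^-$ is at most $\min\{\delta,13r^2\}$, since the epoch had not yet succeeded. Part (i) follows from Cauchy--Schwarz.

In batch mode, the path of \textsc{Chase} in batch $j$ has length at most $\Gamma\delta_j/\sigma$. The next path starts at $\nabla\Phi_{K_j}(\theta_{j+1})$, which is within $b/\Lambda$ of $c_j$. By \eqref{eq:near}, joining the two paths costs at most $2\Gamma\delta_j/\sigma+\sigma/2+b/\Lambda$. There are at most $n/b$ joins, and $b\ge1$ implies $\sigma\le8\Gamma b/\Lambda$. The total is at most $3\Gamma\delta^-/\sigma+(4\Gamma+1)n/\Lambda$, which proves (ii).

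The choice of $\sigma$ gives $r^2/\sigma\le2(r\sqrt d+n/\Lambda)$. This proves (iii) in batch mode. If $b=0$, then $\sigma<4\Gamma/\Lambda$, so
\[
r^2n\le4\Gamma\,\frac{r^2}\sigma\cdot\frac n\Lambda\le8\Gamma\Big(r\sqrt d+\frac n\Lambda\Big)^2,
\]
and (iii) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ubsc}]
\textbf{Regret.} During the warm-up, \eqref{eq:prox} holds with $\Lambda=\mu(t-1)$ and $z_t=x_t$. Summing gives
\[
\Reg_s(u)\le-\frac{\mu s}2\|u-x_s\|^2-\frac\mu2\sum_{t\le s}(t-1)\|x_t-x_{t-1}\|^2\le0\qquad(u\in S_s).
\]
If the warm-up ends, this implies \eqref{eq:inv} with $R=0$ for the state $(\mu,\mu s,x_s)$. Lemma~\ref{lem:inv} then covers all later rounds.

\textbf{Proof of \eqref{eq:sc1}.} If $T\le1/\mu$, both movement bounds follow from $M_\cA(T)\le T$. So assume $T>1/\mu$. By Cauchy--Schwarz, the warm-up moves at most $2+\sqrt{8(1+\log T)}$.

Every epoch starts with $\Lambda\ge\mu s\ge\mu$, so $s\le n\le2\Lambda/\mu$. A timeout therefore at least doubles the round index, and there are at most $\log_2T$ timeouts. The budget starts at $\mu>1/T$ and never exceeds $T/4$, so there are at most $3\log_2T$ successes. Hence there are $O(\log(2T))$ epochs. By Lemma~\ref{lem:move}(iii), each moves $O(\sqrt d+1/\mu)$. This proves \eqref{eq:sc1}.

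\textbf{Proof of \eqref{eq:sc2}.} An epoch with $r\le1/\sqrt d$ moves $O(1/\mu)$. Call the other epochs \emph{wide}. In a wide epoch, $B/n\ge r^2\mu/2$, and so
\[
\frac\mu{4d}\le\sigma\le\frac1{\sqrt d}.
\]
Thus $\sigma$, being a power of two, takes $O_{d,\mu}(1)$ values. A wide epoch in proximal mode has $\Lambda<16\Gamma d/\mu$, and it ends by round $s+n\le3\Lambda/\mu$. Such epochs therefore move $O_{d,\mu}(1)$ in total. By Lemma~\ref{lem:move}(ii), it remains to show that the credits of the wide epochs in batch mode sum to $O_{d,\mu}((\log(2T))^{d/(d+1)})$.

Fix $\sigma$, and list all batches of the wide epochs that use it. Each epoch contributes at most $1+n/b\le1+16\Gamma/(\mu\sigma)$ batches, so the list has $N=O_{d,\mu}(\log(2T))$ entries. For a batch $j$ of the list, covering rounds $t+1,\dots,t'$, put $U_j=\Phi_{S_t}-\Phi_{S_{t'}}$. Then $\delta_j=U_j(\theta_j)$. By Lemma~\ref{lem:chase}, $U_j$ is nonnegative and $1$-Lipschitz. Since the batches are disjoint in time,
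\begin{equation}\label{eq:sumU}
\sum_jU_j(\theta)\le\Phi_\cX(\theta)-\Phi_{S_T}(\theta)\le1+\tfrac12\dist(\theta,S_T)^2\qquad\text{for all }\theta.
\end{equation}
Fix $u\in S_T$. Each $\theta_j$ is within $1+n/\Lambda\le1+2/\mu$ of $u$, so \eqref{eq:sumU} gives $\delta_j=O_\mu(1)$. Also, $U_j\ge\delta_j/2$ on the ball of radius $\delta_j/2$ about $\theta_j$. All these balls lie in one ball of radius $O_\mu(1)$ about $u$. Integrating \eqref{eq:sumU} over it gives $\sum_j\delta_j^{d+1}=O_{d,\mu}(1)$. By H\"older's inequality, $\sum_j\delta_j=O_{d,\mu}(N^{d/(d+1)})$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chase}]
The hierarchy of smoothed potentials with lazily updated centers, and the second-moment estimate in Step~2, are adapted from \cite{CLW}. We use the standard fact that a closed proper convex function is $a$-strongly convex if and only if its conjugate has a $(1/a)$-Lipschitz gradient.

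Let $\iota_K$ equal $0$ on $K$ and $+\infty$ elsewhere. A \emph{penalty of depth $h$} is a family $P=(P_K)$ of closed convex functions such that
\[
\iota_K-h\le P_K\le\iota_K,\qquad P_K\le P_{K'}\quad\text{whenever }K'\subseteq K.
\]
For $a>0$, the \emph{potential} of the pair $(P,a)$ is
\begin{equation}\label{eq:pot}
\Phi_K(\theta)=\max_x\Big\{\ip\theta x-P_K(x)-\frac a2\|x\|^2\Big\}.
\end{equation}
Its gradient is the maximizer, which lies in $K$ and is $(1/a)$-Lipschitz in $\theta$. If $K'\subseteq K$, the objective for $K$ is $a$-strongly concave and dominates the objective for $K'$. Evaluating it at the maximizer for $K'$ gives
\begin{equation}\label{eq:gap}
\Phi_K-\Phi_{K'}\ge\frac a2\|\nabla\Phi_K-\nabla\Phi_{K'}\|^2.
\end{equation}
Call $(P,a)$ \emph{$\gamma$-chaseable} if (d) holds for its potential with $\gamma$ in place of $\Gamma/\sigma$, and the answers to each fixed request sequence are Borel functions of $\theta$. It suffices to find a penalty $P$ of depth $d\sigma^2$ such that $(P,1)$ is $(\Gamma/\sigma)$-chaseable.

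\textbf{Step 1: smoothing a penalty.} Let $P'$ have depth $h'$, let $\Phi'$ be the potential of $(P',a')$, and let $\xi$ be a centered random vector with finite variance. Define
\[
\Psi_K(\theta)=\E\,\Phi'_K(\theta+\xi),\qquad P_K=\Psi_K^*-\frac{a'}2\|\cdot\|^2.
\]
The function $\Psi_K$ is convex with a $(1/a')$-Lipschitz gradient, so $P_K$ is closed and convex. Moreover, $\Psi_K$ is monotone in $K$, and $\Phi'_K\le\Psi_K\le\Phi'_K+\E\|\xi\|^2/(2a')$. Taking conjugates shows that $P$ is a penalty of depth $h'+\E\|\xi\|^2/(2a')$. The potential of $(P,a')$ is $\Psi$.

\textbf{Step 2: lowering the curvature.} Take $\xi=\lambda Z$, where $Z$ is standard Gaussian, and let $a=a'/Q$ with $Q=128$. We claim that
\begin{equation}\label{eq:rec}
(P',a')\text{ is }\gamma'\text{-chaseable}\quad\Longrightarrow\quad(P,a)\text{ is }\big(4\gamma'+4Q^3/\lambda\big)\text{-chaseable}.
\end{equation}
Let $\Phi$ be the potential of $(P,a)$, and put $\alpha=a'-a$. Fix $\theta$ and $K'\subseteq K$, and write
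\[
z=\nabla\Phi_K(\theta),\qquad y=\nabla\Phi_{K'}(\theta),\qquad\varepsilon=\|z-y\|,\qquad\zeta=\theta+\alpha z,
\]
\[
\Delta=\Phi_K(\theta)-\Phi_{K'}(\theta),\qquad\Delta'=\Psi_K(\zeta)-\Psi_{K'}(\zeta).
\]
Subtracting $\frac\alpha2\|x-z\|^2$ from the objective in \eqref{eq:pot} gives the objective that defines $\Psi_K(\zeta)$, minus the constant $\frac\alpha2\|z\|^2$. The same holds for $K'$. For $K$, the subtraction changes neither the maximum nor the maximizer. For $K'$, it lowers the maximum by at most $\alpha\varepsilon^2/2$. Hence
\begin{equation}\label{eq:shift}
\nabla\Psi_K(\zeta)=z,\qquad\Delta'\le\Delta+\alpha\varepsilon^2/2.
\end{equation}
The first identity, applied to $K'$, reads $\nabla\Psi_{K'}(\theta+\alpha y)=y$. Thus $\|\nabla\Psi_{K'}(\zeta)-y\|\le\alpha\varepsilon/a'=(1-1/Q)\varepsilon$, and so
\begin{equation}\label{eq:p}
p:=\|\nabla\Psi_K(\zeta)-\nabla\Psi_{K'}(\zeta)\|\ge\varepsilon/Q.
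\end{equation}

We next show that
\begin{equation}\label{eq:restart}
\Delta'>2\Delta\quad\Longrightarrow\quad\varepsilon\le4Q^3\Delta/\lambda.
\end{equation}
If $\Delta'>2\Delta$, then \eqref{eq:shift} gives $\varepsilon>0$ and $\Delta'\le a'\varepsilon^2$. Let $U=\Phi'_K-\Phi'_{K'}\ge0$. In the expectations below, $U$ and $\nabla U$ are evaluated at $\zeta+\lambda Z$. We have $\E U=\Delta'$ and $\|\E\nabla U\|=p$, and \eqref{eq:gap} gives $\|\nabla U\|^2\le2U/a'$. Let $q$ be the unit vector along $\E\nabla U$, and put $X=\ip qZ$. Since $\nabla U$ is bounded and continuous, Gaussian integration by parts gives
\[
\E[XU]=\lambda p,\qquad\E[X^2U]=\Delta'+\lambda\,\E[X\ip q{\nabla U}]\le\Delta'+\lambda\sqrt{2\Delta'/a'}.
\]
By \eqref{eq:p} and Cauchy--Schwarz,
\[
\frac{\lambda^2\varepsilon^2}{Q^2}\le(\E[XU])^2\le\E U\cdot\E[X^2U]\le a'\varepsilon^2\big(a'\varepsilon^2+\sqrt2\,\lambda\varepsilon\big).
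\]
With $\tau=a'\varepsilon/\lambda$, this says $Q^{-2}\le\tau^2+\sqrt2\,\tau$, which forces $\tau\ge1/(2Q^2)$. By \eqref{eq:gap}, $\Delta\ge a\varepsilon^2/2=\lambda\tau\varepsilon/(2Q)\ge\lambda\varepsilon/(4Q^3)$. This proves \eqref{eq:restart}.

The rule for $(P,a)$ works in blocks. A block starts at a set $K$ and the point $z=\nabla\Phi_K(\theta)$, with $K=K_0$ for the first block. For every value of $Z$, simulate the rule for $(P',a')$ from $K$ with parameter $\zeta+\lambda Z$. By \eqref{eq:shift}, the mean of the simulated starting points is $z$. On a request $K'$, act as follows.
\begin{itemize}
\item If $\Delta'\le2\Delta$, output the mean of the simulated answers. It lies in $K'$.
\item Otherwise, output $y=\nabla\Phi_{K'}(\theta)$ and start a new block at $K'$.
\end{itemize}
The tests compare continuous functions of $\theta$, so the answers are Borel by Fubini's theorem.

Before a restart, the path in the block has length at most $\gamma'\Delta'\le2\gamma'\Delta$, by Jensen's inequality. The restart move costs at most this length plus $\varepsilon$, by the triangle inequality through $z$. The drop $\Delta$ is nondecreasing during the block. By \eqref{eq:restart}, the block therefore costs at most $4\gamma'+4Q^3/\lambda$ times its final drop. The drops telescope over the blocks, which proves \eqref{eq:rec}.

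\textbf{Step 3: iteration.} Let $J=\lceil\log_2(d+1)\rceil$, $a_i=Q^i$ and $\lambda_i=8^i\sigma$. Apply Step~1 to $P'_K=\iota_K$, with $a'=a_J$ and $\xi=\lambda_JY$, where $Y$ has density proportional to $e^{-\|y\|}$. Since $\E\|Y\|^2=d(d+1)$, the resulting penalty $P^{J}$ has depth $2^{-J}d(d+1)\sigma^2/2\le d\sigma^2/2$. For $U=\Phi'_K-\Phi'_{K'}\ge0$, integration by parts gives
\[
\big\|\E\nabla U(\theta+\lambda_JY)\big\|=\frac1{\lambda_J}\Big\|\E\Big[\frac Y{\|Y\|}U(\theta+\lambda_JY)\Big]\Big\|\le\frac{\E U(\theta+\lambda_JY)}{\lambda_J}.
\]
So $(P^J,a_J)$ is $\gamma_J$-chaseable with $\gamma_J=1/\lambda_J$, by the rule that always outputs the gradient of the potential.

For $i=J-1,\dots,0$, apply Steps~1 and~2 to $(P^{i+1},a_{i+1})$ with $\lambda=\lambda_i$. This produces a $\gamma_i$-chaseable pair $(P^i,a_i)$ with
\[
\gamma_i\lambda_i=\tfrac12\gamma_{i+1}\lambda_{i+1}+4Q^3.
\]
Hence $\gamma_0\sigma\le8Q^3=\Gamma$. The depth grows in total by $\sum_{i<J}d\lambda_i^2/(2a_{i+1})\le d\sigma^2/Q$. Thus $P^0$ has depth at most $d\sigma^2$, and $a_0=1$.
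\end{proof}

\section{Proof of Theorem \ref{thm:lbsc}}\label{sec:lb}
We begin with three reductions and two constructions. They are also used for Theorem~\ref{thm:lbc}.

\emph{Deterministic algorithms suffice.} As in \cite[Lemma 4.3]{SC}, replace each action of a randomized algorithm by its mean. By convexity, the mean is feasible, and neither regret nor movement increases. Against a deterministic algorithm, an adaptively built input is a fixed input. If a construction ends before round $T$, we repeat its last round.

\emph{The regret bound holds at every time.} Suppose that $\Reg_t(u)>R$ for some $u\in S_t$. Presenting the set $\{u\}$ in all later rounds gives $\Reg_T(u)=\Reg_t(u)>R$, which is impossible. Hence
\begin{equation}\label{eq:prefix}
\Reg_t(u)\le R\qquad\text{for all }t\le T\text{ and }u\in S_t.
\end{equation}

\emph{Units.} Our instances have diameter at most $3$ and Lipschitz constant at most $2$. The strongly convex ones have modulus $\nu=1/(64\kappa)\le1/32$. Multiplying lengths by $D/128$ and losses by $GD/256$ turns them into instances for $(G,D,\mu)$. We work in the units of the instances, where the regret bound is $R=256\rho$.

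\medskip
The first construction uses $S_t=[-1,1]$ and losses with linear part $-g_tx$, where $|g_t|\le1$. Put
\[
Z_t=\sum_{i\le t}g_i,\qquad W_t=\sum_{i\le t}g_ix_i.
\]
The lemma forces movement and also limits what the algorithm gains from it, so that it can be applied repeatedly.

\begin{lemma}\label{lem:phase}
Let $n,b\ge1$ be integers, and let $0<H\le b\sqrt n$. Suppose that $W_s+A\le H/8$, and that the algorithm guarantees $|Z_t|\le W_t+A$ for $s\le t\le s+nb$. Then the adversary can force movement at least $\sqrt n/4$ between round $s$ and some round $s'\le s+nb$ at which $W_{s'}+A\le7H/2$.
\end{lemma}
\begin{proof}
Put $\gamma=H/\sqrt n\le b$, and play blocks of $b$ rounds. Let $x$ and $Z$ be the latest action and sum when a block begins. Choose a sign $\epsilon$ with $\epsilon(x-Z/H)\le0$, and use $g_t=\epsilon\gamma/b$ throughout the block. Let $h\le2$ be the largest value of $|x_t-x|$ in the block. The movement in the block is at least $h$. Over the block, the quantity
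\[
V=W+A-\frac{Z^2}{2H}
\]
increases by at most
\[
\epsilon\gamma x+\gamma h-\frac{\epsilon\gamma Z}H-\frac{\gamma^2}{2H}\le\gamma h-\frac H{2n}.
\]
Stop after the first block at which the sum of the $h$'s reaches $\sqrt n/4$. If we have not stopped after $i\le n$ blocks, then
\begin{equation}\label{eq:V}
|Z|-\frac{Z^2}{2H}\le V<\frac{3H}8-\frac{iH}{2n}.
\end{equation}
The left side is at least $3H/8$ when $H/2\le|Z|\le3H/2$. Initially $|Z|\le H/8$, and a block changes $Z$ by $\gamma\le H$. By induction, $|Z|<H/2$ as long as we have not stopped. The left side of \eqref{eq:V} is then nonnegative, so $i<n$. Hence we stop within $n$ blocks.

At that time, $|Z|\le3H/2$ and the $h$'s sum to at most $\sqrt n/4+2$. Therefore
\[
W+A=V+\frac{Z^2}{2H}\le\frac H8+\frac H4+2H+\frac{9H}8=\frac{7H}2.\qedhere
\]
\end{proof}

The second construction repeats the cube-face lower bound for convex body chasing \cite{FL,BKLLS} in $N$ phases. Let $\mathcal Q=[-1/\sqrt m,1/\sqrt m]^m$, and let $p_1,\dots,p_{N+1}$ lie in the unit ball of $\bbR^{d-m}$. Put $\cX=\conv\{p_j\}\times\mathcal Q$, and write its points as $x=(p,y)$. In phase $k\le N$, the feasible set is
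\[
\conv\Big((\{p_k\}\times F)\ \cup\ \bigcup_{j>k}(\{p_j\}\times\mathcal Q)\Big),
\]
where $F$ is a face of $\mathcal Q$, reset to $\mathcal Q$ when the phase begins. The phase has $m$ blocks of $b_k$ rounds. Just before block $i$, choose a sign $\epsilon$ such that the latest action has $\epsilon y_i\le0$, and intersect $F$ with $\{y_i=\epsilon/\sqrt m\}$. These sets are nested, and each set of phase $k$ contains a point with $p=p_k$.

An action in phase $k$ can be written as $(1-\tau)x'+\tau x''$, where $\tau\in[0,1]$, $x'\in\{p_k\}\times F$ and $x''\in\conv\{p_j:j>k\}\times\mathcal Q$. Fix one such representation, and call the action \emph{far} if $\tau>1/4$.

\begin{lemma}\label{lem:cube}
If the movement in a phase is less than $\sqrt m/4$, then more than half of its actions are far.
\end{lemma}
\begin{proof}
An action in block $i$ that is not far has $\epsilon y_i\ge(1-2\tau)/\sqrt m\ge1/(2\sqrt m)$. A block that contains such an action has movement at least $1/(2\sqrt m)$. So fewer than $m/2$ blocks contain one.
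\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lbsc}]
It suffices to prove each term separately, and to use the domain that gives the larger one.

\textbf{The term $(G/\mu)L'$.} Use $f_t(x)=-g_tx+\nu x^2/2$ on $[-1,1]$. By \eqref{eq:prefix} with $u=\pm1$,
\[
|Z_t|\le W_t+R+\nu t/2.
\]
Put
\[
n=\lfloor4\kappa^2\rfloor,\qquad b_k=32^{k-1}(\lfloor10R\rfloor+1),\qquad H_k=b_k\sqrt n,\qquad A_k=R+\frac{\nu n}2\sum_{j\le k}b_j.
\]
Then $A_k-A_{k-1}=\nu\sqrt n\,H_k/2\le H_k/64$. Suppose that phase $k$ starts with $W+A_{k-1}\le7H_k/64$, as it does for $k=1$. Then Lemma~\ref{lem:phase} applies with $(n,b_k,H_k,A_k)$. It forces movement $\sqrt n/4\gtrsim\kappa$ and ends with $W+A_k\le7H_k/2=7H_{k+1}/64$, so the induction continues. At least $\lfloor\log_{32}(T/(nb_1))\rfloor\gtrsim L'$ phases fit in the horizon. In the original units, the movement is $\Omega(D\kappa L')=\Omega((G/\mu)L')$.

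\textbf{The term with $\sqrt d$.} For $d<64$ it is at most a constant times the first term, so let $d\ge64$. Use the second construction with
\[
m=\lfloor d/2\rfloor,\qquad b_k=200^{k-1}(\lfloor64R\rfloor+1),\qquad N=\min\Big\{\Big\lfloor\log_{200}\frac T{mb_1}\Big\rfloor,\ \lfloor e^{d/64}\rfloor\Big\}.
\]
All $N$ phases fit in the horizon. Choose unit vectors $p_j$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability: by Hoeffding's inequality each pair fails with probability at most $e^{-d/16}$, and $N+1\le e^{d/32}$. In phase $k$, use the loss $-\ip{p_k}p+\nu\|x\|^2/2$.

Suppose that phase $k$ has movement less than $\sqrt m/4$. At its end, compare with a feasible point $u$ that has $p=p_k$. In phase $k$, the linear part contributes nonnegative regret in every round, and more than $1/8$ at each far action. The quadratic part contributes at least $-\nu$ per round. There are at most $mb_k/199$ earlier rounds, each contributing at least $-3$. By Lemma~\ref{lem:cube}, the regret against $u$ is at least
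\[
mb_k\Big(\frac1{16}-\frac1{32}-\frac3{199}\Big)>\frac{mb_k}{64}>R,
\]
contrary to \eqref{eq:prefix}. So the movement is at least $N\sqrt m/4\gtrsim\sqrt d\,\min\{L',e^{d/64}\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:ubc}}
\begin{proof}
Take $G=D=1$, so that $R=\rho$, and run \textsc{Bank} with $\mu=0$. The initial state $(R/5,R/5,x_0)$ satisfies \eqref{eq:inv} at $s=0$. Lemma~\ref{lem:inv} gives the regret bound.

Since $n=T$, every epoch except possibly the last succeeds. Epoch $i=0,1,\dots$ therefore has $B=\Lambda=2^iR/5$ and $r=1$. As $B\le(R+T)/4$, there are $O(L)$ epochs. Let $k_i$ be the length of epoch $i$.

\textbf{Epochs with $B\le\sqrt T$.} These exist only if $R\le5\sqrt T$, and then their number is at most $1+\log_2(5\sqrt T/R)\lesssim\ell$. They have $\Lambda\sigma\le B^2/T\le1$, so they run in proximal mode. By Lemma~\ref{lem:move}(i) and Cauchy--Schwarz, their total movement is $O(\sum_i\sqrt{k_i})=O(\sqrt{T\ell})$.

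\textbf{Epochs with $B>\sqrt T$.} By Lemma~\ref{lem:move}(iii), each moves $O(\sqrt d+T/B)$. The budgets double, so the total is
\[
O\Big(L\sqrt d+\frac T{\max\{R,\sqrt T\}}\Big)=O\big(L\sqrt d+\sqrt{T\ell}\big).
\]
The last step uses $\log(1+x)\ge(\log2)\min\{1,x\}$. Thus \textsc{Bank} has movement $O(\sqrt{T\ell}+L\sqrt d)$.

Next, consider the variant that runs every epoch in proximal mode. Lemmas~\ref{lem:epoch}, \ref{lem:inv} and~\ref{lem:move}(i) still apply. So the regret is at most $R$, there are $O(L)$ epochs, and the movement is $O(\sum_i\sqrt{k_i})=O(\sqrt{TL})$.

Both variants move at most $T$. Choosing the one with the smaller bound proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:lbc}}
\begin{proof}
We use the reductions and units of Section~\ref{sec:lb}. Replacing $\rho$ by $R=256\rho$ changes $L$ and $\ell$ by at most constant factors. It suffices to force, on suitable domains, each of
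\begin{align}
M_\cA(T)&\gtrsim\min\{T,\sqrt{T\ell}\},\label{eq:lb1}\\
M_\cA(T)&\gtrsim\min\{T,\sqrt{TL},L\sqrt d\},\label{eq:lb2}
\end{align}
because the larger of the two right sides is at least $\mathcal M(d,T,\rho)/2$.

\textbf{Proof of \eqref{eq:lb1}.} Use $f_t(x)=-g_tx$ on $[-1,1]$. By \eqref{eq:prefix}, $|Z_t|\le W_t+R$, so we may apply Lemma~\ref{lem:phase} with $A=R$.

Suppose first that $R\le\sqrt T/64$. Put
\[
N=\min\big\{T,\lfloor\log_{64}(\sqrt T/R)\rfloor\big\},\qquad n=\lfloor T/N\rfloor,\qquad b=1,\qquad H_k=8R\cdot32^{k-1}.
\]
For $k\le N$, we have $H_k\le32^NR\le\sqrt T/2^N\le\sqrt{T/(2N)}\le\sqrt n$. Also, $W_0+R=H_1/8$ and $7H_k/2\le H_{k+1}/8$. Lemma~\ref{lem:phase} can therefore be applied $N$ times in succession. The movement is at least
\[
N\sqrt n/4\gtrsim\sqrt{NT}\gtrsim\min\{T,\sqrt{T\ell}\}.
\]

Now suppose that $R>\sqrt T/64$. Since $\sqrt{T\ell}\lesssim T/R$, it is enough to force movement $\Omega(T/R)$. Put $n=\lfloor(T/(64R))^2\rfloor<T$. If $n\ge1$, take $b=\lfloor T/n\rfloor$, so that $b\sqrt n\ge T/(2\sqrt n)\ge32R$. One application of Lemma~\ref{lem:phase} with $H=8R$ forces movement $\sqrt n/4\gtrsim T/R$. If $n=0$, then $T/R<64$, and it suffices to let $S_1$ consist of an endpoint farthest from $x_0$.

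\textbf{Proof of \eqref{eq:lb2}.} Suppose first that $T/R<64$, so that $L=\Theta(1)$. Take $\cX=\mathcal Q$ with $m=\min\{d,T\}$, and use zero losses. In round $i\le m$, fix coordinate $i$ at an endpoint farthest from its current value. This forces movement at least $\sqrt m$, as required.

Next let $T/R\ge64$ and $d\ge2$. Use the second construction of Section~\ref{sec:lb} with
\[
N=\min\big\{T,\lfloor\log_{64}(T/R)\rfloor\big\},\qquad m=\min\{d-1,\lfloor T/N\rfloor\},\qquad b_k=b=\lfloor T/(Nm)\rfloor.
\]
Place the points $p_j=(j-1)/N$ on one coordinate axis, and regard $p$ as a scalar. In phase $k$, use the loss $16^{k-N}p$.

Suppose that phase $k$ has movement less than $\sqrt m/4$. At its end, compare with a feasible point that has $p=p_k$. Every action of phase $k$ has $p\ge p_k$, and a far action has $p>p_k+1/(4N)$. Every action of phase $k-i$ has $p\ge p_k-i/N$. By Lemma~\ref{lem:cube} and $mb\ge T/(2N)$, the regret is at least
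\[
16^{k-N}\,\frac{mb}N\Big(\frac18-\sum_{i\ge1}\frac i{16^i}\Big)>16^{1-N}\frac T{40N^2}\ge\frac T{64^N}\ge R.
\]
Here we used $\frac18-\frac{16}{225}>\frac1{20}$ and $4^N\ge4N^2$. This contradicts \eqref{eq:prefix}. So the movement is at least $N\sqrt m/4\gtrsim\min\{N\sqrt d,\sqrt{NT}\}$. Since $N=\Theta(\min\{T,L\})$, this is \eqref{eq:lb2}.

Finally, let $T/R\ge64$ and $d=1$. If $R\ge\sqrt T$, then $L\lesssim T/R\lesssim\sqrt{T\ell}$. If $R<\sqrt T$, then $\ell\gtrsim1$ and $L\lesssim\log T+\ell$, so $\min\{T,L\}\lesssim\log T+\min\{T,\ell\}\lesssim\sqrt{T\ell}$. In both cases, \eqref{eq:lb2} follows from \eqref{eq:lb1}.
\end{proof}

\end{document}
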